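# Multi-View Lensless Imaging of Sparse Scenes with Logarithmically Many Generic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lensless compressive camera with several sensors behind one aperture assembly obtains one view per sensor. We determine, within a factor of three, how many sensors on a planar board are needed to identify every three-dimensional scene of $K$ point sources. We assume ray optics, no occlusion and exactly resolved rays, but no grid or minimum separation. More than $\log_2 2K$ sensors are necessary, and any number above $3\log_2 2K$ suffices for almost every placement.

More generally, consider a polynomial family of linear projections in which $r\ge2$ members are needed to locate one point. We prove that $O(r\log K)$ generic members determine every $K$-point measure, and that this order is optimal. This removes the $\log\log K$ factor from the planar bound of Matoušek, Přívětivý and Škovroň. It also shows that the optimal number of one-dimensional projections for $K$-point clouds in $\mathbb R^d$, $d\ge2$, is $\Theta(d\log K)$. For generic sensors on a board, we further trade sensors against aperture patterns and give an anytime reconstruction from $O(\log K)$ views.

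## I. Introduction

A compressive camera records inner products between an image and a sequence of patterns, and recovers the image by computation. In the lensless architecture of Huang et al. [1] and Yuan, Jiang, Huang and Wilford [2], a programmable aperture assembly displays the patterns and one photodetector collects the transmitted light. There is no focal plane, so further detectors may be put anywhere behind the assembly, and each receives its own sharp view [2], [3]. Depth is then encoded by parallax. Since detectors are the resource that this architecture is designed to save, it is natural to ask how many of them determine a three-dimensional scene.

Two views locate one point. With $K$ points, the views carry no labels, several points may share a ray, and different scenes can have identical views. This is a classical problem of discrete tomography. Rényi [4] and Heppes [5] showed that parallel projections in any $K+1$ distinct directions determine $K$ positive point masses. The alternate vertices of a regular $2K$-gon show that special directions require that many. The two parity classes of a projected cube show that about $\log_2K$ projections are needed whatever the directions.

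The closest earlier work is that of Matoušek, Přívětivý and Škovroň [6]. They proved that $O(\log K\log\log K)$ suitable directions suffice in the plane, leaving a gap to the cube bound. The corresponding question for one-dimensional projections in $\mathbb R^d$ arises for sorting-based embeddings of point clouds [7]. There, Dym et al. [8] give a lower bound of order $d\log K$ and an upper bound of order $dK$.

This paper closes both gaps and answers the question for the camera. The results concern point sources and exactly resolved rays.

- **Number of sensors.** On a planar board, more than $3\log_2 2K$ generic sensors determine every $K$-point scene. No placement of at most $\log_2 2K$ sensors does. Also, $O(\log K)$ generic sensors suffice on a line or in space.
- **General projections.** For any polynomial family of linear maps, the optimal number of views is $\Theta(r\log K)$, where $r\ge2$ is the number needed for one point.
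- **Number of patterns.** With $J$ generic sensors on a board and $M$ generic gray-level patterns, $MJ=O(K\log K)$ readings identify the scene. This holds over the whole range from $M=1$ to $M=8K$.
- **Anytime reconstruction.** With at least $15\log_2 3K$ generic sensors on a board and noiseless views, a median iteration halves the error at every step.

The main new tool is an entropy potential that pays for the coincidences in each view as that view is moved onto a fixed one. Several ingredients have precedents. Generic directions were exploited in [6], through a reduction to edge-colored graphs. Alon, Bucić and Sauermann [9] removed a similar $\log\log$ factor in a different problem, on unit distances in typical norms. Valuations were used in combinatorial geometry by Monsky [10], and our rescaling of merging points follows the picture of Fulton and MacPherson [11].

Section II describes the camera, and Section III gives the identifiability results. Section IV presents the reconstruction algorithm. Section V compares the bounds with earlier ones, and Section VI concludes. The two main inequalities are proved in the appendices.

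## II. Architecture

The sensors are points $s_1,\dots,s_J\in\mathbb R^2$ on a board in the plane $z=0$. The aperture assembly is a compact region of the plane $z=1$. The scene consists of isotropic point sources that do not occlude one another. They lie in an open subset of $\{z>1\}$ that every sensor sees through the assembly.

The ray from a source at $(\xi,z)$ to the sensor $s_j$ crosses the assembly at $\xi/z+(1-1/z)s_j$. We therefore describe the source by $p=(u,w)$, where $u=\xi/z$ and $w=1-1/z>0$. The crossing point is then a linear function of $p$:

$$\pi_j(p)=u+w s_j. \tag{1}$$

The irradiance at the sensor is proportional to $z^{-2}\gamma_j(\pi_jp)$, where $\gamma_j(a)=(1+|a-s_j|^2)^{-3/2}$. We absorb $z^{-2}$ into the brightness $x(p)$ of the source.

A *$K$-point scene* is a real function $x$ with at most $K$ nonzero values. Signed values are allowed. Its $j$-th *view* is

$$v_j(a)=(\pi_jx)(a)=\sum_{p:\ \pi_jp=a}x(p). \tag{2}$$

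When the assembly displays the transmittance pattern $P_m$, sensor $j$ reads

$$y_{m,j}=\sum_a P_m(a)\,\gamma_j(a)\,v_j(a). \tag{3}$$

## III. Mathematical Formulation

### A. Collisions

For a nonempty finite set $X$ and a map $f$, define the number of *collisions* by

$$c(X,f)=|X|-|f(X)|.$$

Let $L(\tau)$ be a real matrix with $d$ columns whose entries are polynomials in $\tau\in\mathbb R^q$. Let $r$ be the least number of members of this family whose kernels intersect in $\{0\}$. We assume $2\le r<\infty$. The family (1) has $r=2$, and so does its restriction to sensors on a line.

Parameters $\tau_1,\dots,\tau_J$ are *generic* if their $qJ$ coordinates are algebraically independent over the field $k_0$ generated by the coefficients of $L$. Since $k_0$ is countable, almost every choice is generic. For sensors on the board or in space we take $k_0=\mathbb Q$.

**Theorem 1.** *If $\tau_1,\dots,\tau_J$ are generic, then every nonempty finite $X\subset\mathbb R^d$ satisfies*

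$$\sum_{j=1}^J c\big(X,L(\tau_j)\big)\le 36\,r\,|X|\ln|X|. \tag{4}$$

The set $X$ may depend on the parameters, and the right side of (4) does not depend on $J$.

*Proof.* Appendix A contains the proof, which has three steps.

1. A valuation moves $\tau_J$ to one of $2r-2$ fixed anchors and keeps the other parameters generic. Some points of $X$ may merge.
2. A collision between points that dominate their clusters lowers the entropy of the anchor's view.
3. Any other collision between clusters raises a second functional, which is at most twice the entropy of $X$.

The total change available in steps 2 and 3 is $O(r|X|\ln|X|)$. ∎

For the camera, we have a better constant on the board and an extension to sensors anywhere in space.

**Theorem 2.** *Let $X\subset\mathbb R^3$ be nonempty and finite.*

*(a) For generic $s_1,\dots,s_J\in\mathbb R^2$, the maps (1) satisfy*
$$\sum_j c(X,\pi_j)\le\tfrac32|X|\log_2|X|.$$

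*(b) Let $s_1,\dots,s_J\in\mathbb R^3\setminus X$ be generic, and let $\pi_j(p)$ be the line through $s_j$ and $p$. Then*
$$\sum_j c(X,\pi_j)\le 94\,|X|\ln|X|.$$

The proof is in Appendix B.

### B. Number of Views

**Corollary 1.** *The views (2) distinguish any two $K$-point scenes in each of the following cases:*

- *the maps are generic members of the family $L$, and $J>72\,r\ln 2K$;*
- *the sensors are generic on the board, and $J>3\log_2 2K$;*
- *the sensors are generic in space, and $J>188\ln 2K$.*

*Conversely, suppose $J\le(r-1)\lfloor\log_2 2K\rfloor$. Then for any $J$ members of $L$, every open ball contains two different sets of $K$ unit sources with the same views. In particular, this holds for any $J\le\log_2 2K$ sensors on the board.*

*Proof.* Suppose two different scenes have the same views, and let $U$ be the support of their difference. Then $1\le|U|\le2K$. A fiber of a view that meets $U$ must contain at least two of its points. Each view therefore has at least $|U|/2$ collisions on $U$, which contradicts Theorem 1 or Theorem 2.

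The converse is the classical cube construction. Put $n=\lfloor\log_2 2K\rfloor$ and divide the maps into $n$ groups of size at most $r-1$. By the minimality of $r$, the maps in group $i$ have a common kernel vector $d_i\ne0$. Let $p_0$ be the center of the ball. Scale the $d_i$ so that the points $p_0+\sum_i\epsilon_id_i$, $\epsilon\in\{0,1\}^n$, are distinct and lie in the ball.

Flipping $\epsilon_i$ matches the points of even parity with those of odd parity and preserves every map in group $i$. The two parity classes thus have the same views. Each has $2^{n-1}\le K$ points, and common points can be added to reach $K$. ∎

The sufficiency argument uses only supports. It remains valid if source $p$ enters view $j$ with any known nonzero gain.

### C. Compressive Measurement

At most $4K$ explicit patterns yield all the views at once. Write $\zeta=a_1+ia_2$ for a point of the assembly, and display the real and imaginary parts of $\zeta^k$ for $0\le k<2K$. These patterns can be shifted and scaled into $[0,1]$, and the reading for the constant pattern removes the shift. Sensor $j$ then obtains $2K$ complex moments of $\gamma_jv_j$. This measure has at most $K$ atoms, so Prony's classical method recovers it.

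With more sensors, fewer patterns are needed.

**Theorem 3.** *Let $\rho\ge1$ be an integer, let the sensors be generic on the board, and suppose*

$$J>3\rho\log_2(2K\rho),\qquad M\ge 8K/\rho.$$

*For almost every choice of $M$ polynomial patterns of degree at most $2KJ$, the readings (3) distinguish any two $K$-point scenes.*

The polynomials with values in $(0,1)$ on the assembly form a nonempty open set, so the patterns can be taken to be transmittances.

*Proof.* Let $x\ne0$ have support $U$ with $n=|U|\le2K$. We first show that $\gamma_1v_1,\dots,\gamma_Jv_J$ span a space of dimension at least $\rho$.

Suppose not, and let $Y$ be the union of their supports. A basis chosen among them covers $Y$, so $|Y|\le(\rho-1)n$. Put $X=U\cup(Y\times\{0\})$. The union is disjoint because $w>0$ on $U$.

Fix $j$ and $p\in U$. Either $p$ shares its $\pi_j$-fiber with another point of $U$, or $v_j(\pi_jp)\ne0$. In the second case it shares the fiber with $(\pi_jp,0)\in X$. Hence $c(X,\pi_j)\ge n/2$. Theorem 2(a) now gives $Jn/2\le\frac32\rho n\log_2(2K\rho)$, a contradiction.

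The rest is a standard dimension count, as in [12]. Polynomials of degree at most $2KJ$ interpolate arbitrary values on $Y$, since $|Y|\le 2KJ$. The $M$-tuples of patterns for which all readings of $x$ vanish therefore form a subspace of codimension at least $M\rho\ge8K$.

Up to scale, the functions $x$ range over a semialgebraic set of dimension at most $8K-1$. The tuples that annihilate some such $x$ thus form a semialgebraic set of positive codimension. ∎

Taking $\rho=\lceil 8K/M\rceil$ gives $MJ=O(K\log K)$ for every $1\le M\le8K$. For continuous patterns, invariance of domain forces $MJ\ge4K$. The total number of readings is therefore optimal within a logarithmic factor.

## IV. Reconstruction Algorithm

Theorem 2 says that the graph joining each point of space to its $J$ rays is a lossless expander on small sets. We can therefore adapt the median iteration of Berinde, Indyk and Ružić [13]; see also [14, Ch. 13]. The analysis follows theirs in outline. What is new is that the expansion holds on the continuum.

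### A. Median Back-Projection

Let $x^*$ be a $K$-point scene. We are given $v_j=\pi_jx^*+n_j$, where each error $n_j$ has finite support.

> **Algorithm 1.** Set $x_0=0$. For $t=0,1,\dots$:
>
> 1. Form the residuals $R_j=v_j-\pi_jx_t$.
> 2. Let $\hat h(p)$ be the lower median of $R_1(\pi_1p),\dots,R_J(\pi_Jp)$.
> 3. Obtain $x_{t+1}$ by keeping the $K$ values of $x_t+\hat h$ that are largest in magnitude.

When $J\ge4$, a nonzero median requires nonzero residuals in at least two views. Step 2 therefore only visits intersections of pairs of residual rays. Each iteration takes a number of exact arithmetic operations that is polynomial in $J$, $K$ and the number of atoms in the data.

### B. Convergence

**Theorem 4.** *Let the sensors be generic on the board, with $J\ge15\log_2 3K$. Put $\eta=\frac1J\sum_j\|n_j\|_1$. For every $K$-point scene $x^*$ and every $t$,*

$$\|x_{t+1}-x^*\|_1\le\tfrac12\|x_t-x^*\|_1+5\eta.$$

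*In particular, when $\eta=0$ the error decreases monotonically to zero, so the algorithm is anytime in the sense of [2].*

*Proof.* Put $h=x^*-x_t$. Let $T$ be the union of the supports of $x^*$, $x_t$ and $x_{t+1}$, and put $g=|\hat h-h|$ on $T$. Order $T$ by decreasing $g+|h|$. Call $p$ a *follower* in view $j$ if an earlier point of $T$ lies in its fiber. Let $f(p)$ be the number of views in which $p$ is a follower.

For an initial segment $S$ of $T$, Theorem 2(a) gives

$$\sum_{p\in S}f(p)=\sum_jc(S,\pi_j)\le J|S|/10.$$

Summation by parts yields

$$\sum_{p\in T} f(p)\big(g(p)+|h(p)|\big)\le\tfrac J{10}\big(\|g\|_1+\|h\|_1\big). \tag{5}$$

By the definition of the median, $g(p)\le|R_j(\pi_jp)-h(p)|$ for at least $J/2$ indices $j$. Sum $g(p)$ over all these pairs $(p,j)$. If $p$ is a follower in view $j$, keep the term as it is. Otherwise bound it by $|n_j(\pi_jp)|$ plus the sum of $|h|$ over the followers in its fiber. By (5),

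$$\tfrac J2\|g\|_1\le\tfrac J{10}\big(\|g\|_1+\|h\|_1\big)+J\eta.$$

Hence $\|g\|_1\le\frac14\|h\|_1+\frac52\eta$.

Finally, $x_{t+1}$ is a best $K$-term approximation to the restriction of $x_t+\hat h$ to $T$. That restriction is at $\ell_1$ distance $\|g\|_1$ from $x^*$. Thus $\|x_{t+1}-x^*\|_1\le2\|g\|_1$. ∎

*Remarks:*

- The term $\eta$ covers brightness errors, missed or spurious rays, and finitely many additional faint sources.
- A displaced ray counts as one missed ray and one spurious ray. We do not bound the sensitivity to small position errors, such as those caused by a pixelized assembly.

## V. Comparison with Earlier Bounds

Table I lists the number of views that determine every $K$-point set. The earlier bounds are the best known to us.

**Table I**

| Views | Necessary | Sufficient, earlier | Sufficient, this paper |
|---|---|---|---|
| Parallel projections in the plane | $\Omega(\log K)$ | $O(\log K\log\log K)$ [6] | $J>144\ln2K$ |
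| Sensors on a board | $J>\log_22K$ | $O(\log K\log\log K)$, from [6] | $J>3\log_22K$ |
| One-dimensional projections of $\mathbb R^d$ | $\Omega(d\log K)$ | $O(dK)$ [8] | $J>72d\ln2K$ |

In the notation of [6], let $F(J)$ be the largest $K$ for which some $J$ directions determine all planar sets of at most $K$ points. That paper proves $2^{\Omega(J/\log J)}\le F(J)\le O(1.81712^J)$. The first row of the table gives $F(J)=2^{\Theta(J)}$.

The third row is the case $L(\tau)=\tau^\top$, for which $r=d$. Projections to $m<d$ dimensions have $r=\lceil d/m\rceil$, so the optimal number of them is $\Theta((d/m)\log K)$.

The upper bound also applies to nonlinear polynomial views, by lifting. For example, $|p-\tau|^2-|\tau|^2$ is linear in $(p,|p|^2)$, with $r=d+1$. Hence the unlabeled distances to $O(d\log K)$ generic detectors determine every $K$-point set.

## VI. Conclusion

Under ray optics with exactly resolved rays and no occlusion, logarithmically many generic sensors determine every sparse three-dimensional scene. On a planar board this order cannot be improved. The underlying collision inequality gives the optimal order for every polynomial family of linear projections. The best constant and the resolution needed to tolerate errors in ray position remain open.

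## Appendix A: Proof of Theorem 1

We prove a weighted version of (4) over arbitrary fields.

**Definition 1.** A *weighted set* $\mu$ assigns positive masses to finitely many points. Its total mass is $|\mu|$, and its image under a map $f$ is $f\mu$. Let $c(\mu,f)$ be the least mass whose deletion makes $f$ injective. Put

$$H(\mu)=\sum_p\mu(p)\ln\frac{|\mu|}{\mu(p)},\qquad \sigma(\mu)=|\mu|-\max_p\mu(p),\qquad G(\mu)=\sigma(\mu)\Big(1+\ln\frac{|\mu|}{\sigma(\mu)}\Big),$$

with $G=0$ when $\sigma=0$.

For unit masses on $X$, we have $c(\mu,f)=c(X,f)$ and $H(\mu)=|X|\ln|X|$. In general, $H$ does not increase under taking images or deleting points.

Every mass other than a largest one is at most $\sigma$, so $H\ge\sigma\ln(|\mu|/\sigma)$. Also $H\ge|\mu|\ln(|\mu|/\max\mu)\ge\sigma$. Consequently

$$c(\mu,f)\le\sigma(\mu)\le H(\mu),\qquad \sigma(\mu)\le G(\mu)\le2H(\mu). \tag{6}$$

**Definition 2.** A *matching* $\mathcal M$ is a family of disjoint pairs of points. Its weight is

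$$\omega(\mathcal M)=\sum_{\{p,p'\}\in\mathcal M}\min\{\mu(p),\mu(p')\}.$$

In each fiber of $f$, sort the points by decreasing mass and pair the first with the second, the third with the fourth, and so on. This gives a matching whose pairs lie in fibers of $f$ and for which

$$c(\mu,f)\le2\,\omega(\mathcal M). \tag{7}$$

**Definition 3.** Suppose the points are partitioned into classes $A$. Let $\mu_A$ be the restriction of $\mu$ to $A$, and let $\bar\mu$ give mass $\mu(A)$ to each class. A point $p\in A$ is *dominant* if $\mu(p)\ge\frac34\mu(A)$.

The chain rule for entropy gives

$$H(\mu)=H(\bar\mu)+\sum_AH(\mu_A). \tag{8}$$

A class has at most one dominant point, and

$$\mu(\text{non-dominant points of }A)\le4\sigma(\mu_A). \tag{9}$$

Indeed, the left side equals $\sigma(\mu_A)$ if $A$ has a dominant point. Otherwise $\sigma(\mu_A)>\mu(A)/4$.

The next two lemmas pay for the pairs that join different classes.

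**Lemma 1.** *Let $b$ be a map on points and $\bar b$ a map on classes, such that $b(p)$ determines the value of $\bar b$ on the class of $p$. Let $\mathcal M$ be a matching in which each pair consists of dominant points $p\in A$ and $p'\in A'$ with $b(p)\ne b(p')$ and $\bar b(A)=\bar b(A')$. Then*

$$H(b\mu)-H(\bar b\bar\mu)-\sum_AH(b\mu_A)\ge\tfrac14\,\omega(\mathcal M).$$

*In particular, the left side is nonnegative.*

*Proof.* Draw $p$ from $\mu/|\mu|$, and let $A$ be its class. The value $\bar b(A)$ is a function of $b(p)$, and also a function of $A$. The left side therefore equals

$$|\mu|\;I\big(b(p);A\mid\bar b(A)\big)=\sum_A\mu(A)\,D(P_A\|Q_A).$$

Here $I$ is conditional mutual information and $D$ is relative entropy. The law $P_A$ is that of $b$ on $A$, and $Q_A$ is that of $b$ on the union of the classes with the same $\bar b$-value as $A$.

For a pair of $\mathcal M$ we have $Q_A=Q_{A'}$. Let $\alpha$, $\alpha'$ and $\beta$ be the probabilities of the value $b(p)$ under $P_A$, $P_{A'}$ and $Q_A$. Dominance gives $\alpha\ge\frac34$ and $\alpha'\le\frac14$. By Pinsker's inequality,

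$$D(P_A\|Q_A)+D(P_{A'}\|Q_{A'})\ge2(\alpha-\beta)^2+2(\alpha'-\beta)^2\ge(\alpha-\alpha')^2\ge\tfrac14.$$

The weight of the pair is at most $\min\{\mu(A),\mu(A')\}$, and each class meets at most one pair. Summing over the pairs proves the lemma. ∎

**Lemma 2.** *Suppose there are at least two classes. Let $\mathcal M$ be a matching in which each pair joins different classes and contains a non-dominant point. Then*

$$G(\bar\mu)+\sum_AG(\mu_A)-G(\mu)\ge\tfrac15\,\omega(\mathcal M).$$

*Proof.* Let $A_0$ be a heaviest class. Put $\alpha=\sigma(\bar\mu)=|\mu|-\mu(A_0)>0$ and $\beta=\sigma(\mu_{A_0})$. Then $\sigma(\mu)\le\alpha+\beta\le|\mu|$. The function $t\mapsto t(1+\ln(|\mu|/t))$ increases on $(0,|\mu|]$, so

$$G(\bar\mu)+G(\mu_{A_0})-G(\mu)\ge\alpha\ln\frac{\alpha+\beta}{\alpha}+\beta\ln\frac{\mu(A_0)(\alpha+\beta)}{\beta\,(\mu(A_0)+\alpha)}.$$

The last term is nonnegative because $\mu(A_0)\ge\beta$; it is read as zero when $\beta=0$. Since $\ln(5/4)>1/5$, concavity gives $\ln(1+t)\ge\frac15\min\{1,4t\}$ for $t\ge0$. Hence

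$$G(\bar\mu)+G(\mu_{A_0})-G(\mu)\ge\tfrac15\min\{\alpha,4\beta\}. \tag{10}$$

By (9) and (6), the pairs with a non-dominant point outside $A_0$ weigh at most $4\sum_{A\ne A_0}G(\mu_A)$ in total. Every other pair has a non-dominant point in $A_0$ and a point outside $A_0$. These pairs weigh at most $\min\{4\beta,\alpha\}$ in total. Combining the two bounds with (10) proves the lemma. ∎

**Valuations.** A valuation ring of a field $F$ is a subring $\mathcal O$ that contains $t$ or $1/t$ for every $t\ne0$. It has a unique maximal ideal $\mathfrak m$, and a bar denotes reduction modulo $\mathfrak m$. Among finitely many elements of $F$, not all zero, there is one whose quotients with all the others, taken with it as denominator, lie in $\mathcal O$.

We use Chevalley's extension theorem [15, §3.1]: *for a subring $R\subset F$ and a prime ideal $\mathfrak p$ of $R$, there is a valuation ring $\mathcal O\supset R$ of $F$ with $\mathfrak m\cap R=\mathfrak p$.* In particular, every valuation of a subfield extends to $F$.

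**Anchors and the potential.** By the definition of $r$, some $d\times d$ minor of the matrix that stacks $r$ members of $L$ is a nonzero polynomial in their parameters. We can therefore fix $a_1,\dots,a_{2r-2}\in\mathbb Q^q$ such that any $r$ of the matrices $B_i=L(a_i)$, when stacked, have rank $d$. Over any field containing $k_0$, a nonzero vector is then annihilated by at most half of the $B_i$. Define

$$\Phi(\mu)=5\big(2H(\mu)-G(\mu)\big)+4\sum_{i=1}^{2r-2}H(B_i\mu).$$

By (6), $0\le\Phi(\mu)\le(8r+2)H(\mu)\le9rH(\mu)$. Theorem 1 is the case of unit masses in the following statement.

**Proposition 1.** *Let $F\supset k_0$ be a field, and let the coordinates of $\tau_1,\dots,\tau_J\in F^q$ be algebraically independent over $k_0$. Put $L_j=L(\tau_j)$. Every weighted set $\mu$ in $F^d$ satisfies*

$$\sum_{j=1}^Jc(\mu,L_j)\le4\Phi(\mu)\le36\,rH(\mu).$$

*Proof.* We use induction on $J$, for all fields at once. The case $J=0$ holds because $\Phi\ge0$.

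Let $J\ge1$. Fix an anchor $a$ and put $B=L(a)$. Call a matching *admissible* if each of its pairs satisfies $L_Jp=L_Jp'$ and $Bp\ne Bp'$. We claim that, for every $\mu$ and every admissible $\mathcal M$,

$$4\,\omega(\mathcal M)+\sum_{j<J}c(\mu,L_j)\le4\Phi(\mu). \tag{11}$$

The claim implies the proposition. Take the matching (7) for $L_J$. Each of its pairs is separated by at least half of the anchors. So some anchor has an admissible submatching of weight at least $c(\mu,L_J)/4$, and we apply (11) to that anchor.

To prove (11), put $k=k_0(\tau_1,\dots,\tau_{J-1})$. Then $k[\tau_J]$ is a polynomial ring. Apply Chevalley's theorem to the ideal generated by the coordinates of $\tau_J-a$. The residue field $F'=\mathcal O/\mathfrak m$ contains $k$, and

$$\bar L_j=L_j\quad(j<J),\qquad \bar B_i=B_i,\qquad \bar L_J=B. \tag{12}$$

In particular, $\tau_1,\dots,\tau_{J-1}$ remain algebraically independent in $F'$.

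Keep $\mathcal O$ fixed, and use a second induction on the number of points of $\mu$. For one point, both sides of (11) vanish.

Suppose there are at least two points. Translating and scaling the points changes no term of (11) and preserves admissibility. We may therefore assume that all points lie in $\mathcal O^d$, that one of them is $0$, and that another has a coordinate equal to $1$. Partition the points according to their reductions. There are at least two classes, and $\bar\mu$ is a weighted set in $(F')^d$.

For $j<J$, points with the same image under $L_j$ have reductions with the same image. Hence $L_j$ becomes injective after we delete an optimal set of classes and an optimal set of points within each class. This gives

$$c(\mu,L_j)\le c(\bar\mu,L_j)+\sum_Ac(\mu_A,L_j). \tag{13}$$

Split $\mathcal M$ into three kinds of pairs:

- the matchings $\mathcal M_A$ of pairs inside a class $A$;
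- the matching $\mathcal M_1$ of pairs of dominant points;
- the matching $\mathcal M_2$ of all remaining pairs.

For each $i$, the value $B_i\bar p=\overline{B_ip}$ is determined by $B_ip$, so Lemma 1 applies to $b=\bar b=B_i$. For a pair of $\mathcal M_1$, reducing the equation $L_Jp=L_Jp'$ gives $B\bar p=B\bar p'$ by (12), whereas $Bp\ne Bp'$.

Apply Lemma 1 with $\mathcal M_1$ for the anchor $B$, and with the empty matching for the other anchors. Apply Lemma 2 with $\mathcal M_2$. Together with (8), these give

$$\Phi(\mu)\ge\Phi(\bar\mu)+\sum_A\Phi(\mu_A)+\omega(\mathcal M_1)+\omega(\mathcal M_2). \tag{14}$$

The induction on $J$, applied over $F'$, gives

$$\sum_{j<J}c(\bar\mu,L_j)\le4\Phi(\bar\mu).$$

Each class has fewer points than $\mu$, so the second induction gives

$$4\,\omega(\mathcal M_A)+\sum_{j<J}c(\mu_A,L_j)\le4\Phi(\mu_A).$$

Adding these inequalities and using (13) and (14) proves (11). ∎

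## Appendix B: Proof of Theorem 2

### A. Sensors on a Board

Give the $2J$ coordinates $s_{j1},s_{j2}$ real weights that are linearly independent over $\mathbb Q$. Assign to each rational polynomial in these coordinates the least weight of its monomials. This defines a valuation $\nu$ on the field that they generate. Extend it to $\mathbb R$, with values in an ordered abelian group.

For each coordinate $i\in\{1,2,3\}$, split $X$ recursively into singletons as follows. Give a set $R$ with at least two points the label

$$\nu_R=\min_{p,p'\in R}\nu(p_i-p_i').$$

If $\nu_R$ is finite, then $\nu(p_i-p_i')>\nu_R$ is an equivalence relation on $R$ with at least two classes. Split $R$ into one class and the rest. If $\nu_R=\infty$, split $R$ arbitrarily into two nonempty parts. In both cases, points on opposite sides satisfy $\nu(p_i-p_i')=\nu_R$.

Call the smaller side of each split *light*, breaking ties arbitrarily. For $0<a\le n/2$, concavity of the binary entropy gives

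$$a\log_2a+(n-a)\log_2(n-a)+2a\le n\log_2n.$$

By induction, the sizes of the light sides for one coordinate sum to at most $\frac12|X|\log_2|X|$. Let $l(p)$ count the splits, over all three coordinates, at which $p$ is on the light side. Then

$$\sum_pl(p)\le\tfrac32|X|\log_2|X|. \tag{15}$$

Suppose $p\ne p'$ and $\pi_jp=\pi_jp'$. Then $p-p'=\lambda(-s_{j1},-s_{j2},1)$ with $\lambda\ne0$. The three splits that separate $p$ from $p'$ have the labels

$$\nu(\lambda)+\nu(s_{j1}),\qquad \nu(\lambda)+\nu(s_{j2}),\qquad \nu(\lambda).$$

One of the two points is light at two or more of these splits. *Mark* that point for $j$. After this is done for all pairs, each fiber of $\pi_j$ has at most one unmarked point. So at least $c(X,\pi_j)$ points are marked for $j$.

Fix $p$, and let $\Gamma_p$ be the group generated by the finite labels of the splits at which $p$ is light. Its rank is at most $l(p)$. If $p$ is marked for $j$, subtracting two labels shows that $\Gamma_p$ contains one of

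$$\nu(s_{j1}),\qquad \nu(s_{j2}),\qquad \nu(s_{j1})-\nu(s_{j2}).$$

The elements obtained for different $j$ are linearly independent. Hence $p$ is marked at most $l(p)$ times, and (15) proves part (a). ∎

### B. Sensors in Space

We work with weighted sets in the projective space $\mathbb P^3(F)$, where $F$ is any field containing $\mathbb Q(s_1,\dots,s_J)$. We let $\pi_j(s_j)$ be a separate symbol, so that $s_j$ is alone in its fiber.

Let $o$ be the origin, let $\ell$ be the projective line along the first coordinate axis, and put $S_J=\{o,s_1,\dots,s_J\}$. For $p\ne o$, let $b(p)$ be the line through $o$ and $p$. Write $\mu^\circ$ for $\mu$ with the point $o$ deleted. We prove by induction on $J$ that

$$\sum_{j\le J}c(\mu,\pi_j)\le\Psi_J(\mu):=83H(\mu)+8H(b\mu^\circ)+\mu(S_J^c)+\mu(\ell^c). \tag{16}$$

For unit masses on $n\ge2$ points, the right side is at most $91n\ln n+2n\le94n\ln n$. A single point has no collisions. Thus (16) implies part (b).

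The case $J=0$ is trivial. For $J\ge1$, put $k=\mathbb Q(s_1,\dots,s_{J-1})$ and write $s_J=(\alpha,\alpha\beta,\alpha\gamma)$. The elements $\alpha,\beta,\gamma$ are algebraically independent over $k$. Choose a valuation ring $\mathcal O\supset k[\alpha,\beta,\gamma]$ with $\alpha,\beta,\gamma\in\mathfrak m$, and let $F'$ be its residue field.

Reduction $\mathbb P^3(F)\to\mathbb P^3(F')$ preserves collinearity. It fixes the points of $S_{J-1}$ and sends $s_J$ to $o$. It maps both $\ell$ and the line $os_J$ into $\ell$. Partition the points of $\mu$ into classes by their reductions.

For $j<J$, let $E_j$ be the set of points outside $S_J$ that reduce to $s_j$. Let $E_0$ be the set of points outside $S_J$ that reduce to $o$. Let $E'$ be the set of points outside $\ell$ that reduce into $\ell$. Then

$$\mu(S_J^c)=\bar\mu(S_{J-1}^c)+\sum_{j=0}^{J-1}\mu(E_j),\qquad \mu(\ell^c)=\bar\mu(\ell^c)+\mu(E'). \tag{17}$$

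*Step 1: collisions inside a class.* Let the class $A$ reduce to the point $z$. The field $\mathbb Q(z)$ has transcendence degree at most $3$. So there are at most three indices $j<J$ for which the coordinates of $s_j$ are algebraically dependent over $\mathbb Q(z,s_1,\dots,s_{j-1})$. By (6), each of these contributes at most $H(\mu_A)$. The remaining sensors are jointly generic over $\mathbb Q(z)$.

Use a standard affine chart containing $z$. In this chart, the points of $A$ and the remaining sensors have coordinates in $\mathcal O$. The vectors $\tau_j=s_j-z\in(F')^3$ are jointly generic over $\mathbb Q$.

Take a subset of $A$ with at least two points, and normalize it by $\tilde p=(p-p_0)/\lambda$ as in Proposition 1. If $p$ and $p'$ are collinear with $s_j$, then

$$(\tilde p-\tilde p')\times(s_j-p)=0.$$

After reduction, $\tilde p$ and $\tilde p'$ therefore have the same image under the linear map $v\mapsto v\times\tau_j$. This family has $r=2$, so Proposition 1 bounds the collisions of the reduced set by $72$ times its entropy. The argument for (13), the chain rule (8) and induction on the size of the subset give the same bound for the subset itself. Adding the three exceptional indices, we obtain

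$$\sum_{j<J}c(\mu_A,\pi_j)\le75H(\mu_A). \tag{18}$$

*Step 2: the views $j<J$.* After $E_j$ is deleted, two distinct points in one fiber of $\pi_j$ have reductions in one fiber of $\pi_j$. As in (13),

$$c(\mu,\pi_j)\le\mu(E_j)+c(\bar\mu,\pi_j)+\sum_Ac(\mu_A,\pi_j). \tag{19}$$

*Step 3: the view $J$.* Delete $E_0\cup E'$. This removes every point of the line $os_J$ other than $o$, so $o$ collides with nothing. No remaining point other than $o$ reduces to $o$. By (7), there is a matching $\mathcal M$ of remaining points, with each pair collinear with $s_J$, such that

$$c(\mu,\pi_J)\le\mu(E_0)+\mu(E')+2\,\omega(\mathcal M).$$

For each pair, $b(p)\ne b(p')$, since otherwise both points would lie on the line $os_J$. On the other hand $b(\bar p)=b(\bar p')$, since $s_J$ reduces to $o$.

By (9) and (6), the pairs containing a non-dominant point weigh at most $4\sum_AH(\mu_A)$. For the other pairs, apply Lemma 1 to the classes that do not reduce to $o$. On these classes the line $b(p)$ determines its reduction $b(\bar p)$. Since deleting points does not increase $H$, these pairs weigh at most $4[H(b\mu^\circ)-H(b\bar\mu^\circ)]$. Hence

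$$c(\mu,\pi_J)\le\mu(E_0)+\mu(E')+8\sum_AH(\mu_A)+8\big[H(b\mu^\circ)-H(b\bar\mu^\circ)\big]. \tag{20}$$

Sum (19) over $j<J$ and add (20). Insert (18) and the induction hypothesis $\sum_{j<J}c(\bar\mu,\pi_j)\le\Psi_{J-1}(\bar\mu)$. By (8) and (17), the resulting bound is exactly $\Psi_J(\mu)$. This proves (16). ∎
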